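# Global Sufficiency of the Minimum Principle for Bang-Bang Control of Single-Input Systems in Controller Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a controllable single-input linear system, a Pontryagin extremal is the only control that reaches its endpoint at its final time. It is therefore globally time-optimal whenever one of its ends is an equilibrium for an interior control value. We determine when this property holds, and persists under $C^2$-small perturbations, for smooth nonlinear systems $y^{(n)}=a+bu$, $b>0$, $|u|\le1$, with a given initial state and a finite horizon on which the trajectories stay in a compact set. The order, the number of switchings, and the size of the nonlinearity are arbitrary. It is necessary and sufficient that a finite-dimensional quadratic form be positive along every extremal and that no two extremals meet with opposite multipliers. The form extends the one in the Maurer–Osmolovskii test to multiple zeros of the switching function. A slightly stronger positivity condition is sufficient by itself. For linear systems with constant coefficients, persistence is equivalent to an explicit nonresonance condition. It holds for almost every such system, but fails for $\dddot y+\dot y=u$ on horizons $T\ge2\pi$.

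**Key words.** time-optimal bang-bang control, global optimality, second order conditions, multiple zeros of the switching function, structural stability

**AMS subject classifications.** 49K15, 49K30, 49K40, 93B03

## 1. Introduction

Second order sufficient conditions for bang-bang controls have been obtained by several methods; cf. Sarychev [19]; Milyutin and Osmolovskii [12]; Agrachev, Stefani, and Zezza [2]; and Noble and Schättler [13]. Maurer and Osmolovskii [11] turned them into a practical test for time-optimal problems. One checks, with the help of a linear matrix differential equation, that a quadratic form is positive on a finite-dimensional critical subspace. Other work treats double switchings [16], stability under perturbations [6, 15], and general piecewise regular extremals [1]. These results compare one extremal with nearby trajectories. They do not decide whether a computed extremal is the fastest of all.

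For linear systems the minimum principle answers this question; see Lee and Markus [10]. Nonlinear results of comparable strength mostly concern small times and low dimensions. Krener and Schättler [9] describe small-time reachable sets in low dimensions. Colombo and Nguyen [5] prove strict convexity of small-time reachable sets for a class of planar systems near an equilibrium. Otherwise, global optimality is usually established by constructing a synthesis for the system at hand [14].

Our aim is to show that the quadratic form of [11], suitably extended, also governs the global question. We consider single-input systems in controller form, the normal form of feedback linearizable systems [7]. We call the minimum principle *globally sufficient* if every extremal from the given initial state is the only control with its endpoint at its final time. For a finite horizon on which trajectories stay in a compact set, we prove the following.

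1. Global sufficiency holds for a system and all nearby systems if and only if the extended form is positive along every extremal and no two extremals meet with opposite multipliers (Theorem 3.1).
2. The second requirement can be dropped if the form is tested on a somewhat larger subspace for those extremals whose switching function vanishes at the final time (Theorem 3.2). Second order tests on all extremals then prove global optimality.
3. A linear system with constant coefficients keeps global sufficiency under small nonlinear perturbations in controller form exactly when it is nonresonant. Almost every such system is nonresonant on every horizon (Theorem 7.1).

The main difficulty is that all extremals must be considered together. For $n\ge3$, some of their switching functions have multiple zeros. Near such a zero switching points merge, and the positive coefficients in the form of [11] tend to zero. We show that a zero of multiplicity $m$ acts like $\lceil m/2\rceil$ variables, of which $\lfloor m/2\rfloor$ cost nothing, and we compute the exact cost of the remaining one.

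Several classical ideas enter the proofs. We use Pólya's factorization of linear differential operators [17] and a variant of the mountain pass argument; cf. [18]. The induction over coordinate slices in section 5 is close in spirit to the theory of semi-monotone sets [3]. The alternative in Theorem 3.1 is modeled on Klingenberg's lemma on conjugate points and geodesic loops [8].

Section 2 states the problem, and section 3 introduces the quadratic form and the main theorems. Section 4 studies clusters of zeros. Section 5 passes from local to global optimality, and section 6 proves necessity. Applications are given in section 7.

## 2. Time-optimal control problems in controller form

### 2.1. Statement of the problem

Let $n\ge2$ and consider
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=g(t,x,u):=a(t,x)+b(t,x)u,\qquad x(0)=x^0,\qquad |u|\le1. \tag{2.1}
$$
We abbreviate this as $\dot x=f(t,x,u)$. The functions $a$ and $b$ are $C^\infty$ on an open set $\mathcal Q\subset\mathbb R^{1+n}$, and $b>0$. The time-optimal problem is to reach a given point $x^1$ as early as possible.

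We fix a horizon $T$. **Throughout, we assume that all trajectories exist on $[0,T]$ and that their graphs lie in a compact subset of $\mathcal Q$.**

A *system* is a triple $\mathcal S=(a,b,x^0)$. Convergence of systems means convergence of the initial points together with $C^2$-convergence of $a$ and $b$ on a compact neighborhood of these graphs. A small change of horizon is a special perturbation. Indeed, the substitution $t=\lambda s$, $\xi_i=\lambda^{i-1}x_i$ turns $\mathcal S$ on $[0,\lambda T]$ into a system of the form (2.1) on $[0,T]$, which tends to $\mathcal S$ as $\lambda\to1$.

Let $\mathcal U$ be the set of measurable controls $u:[0,T]\to[-1,1]$, with the distance
$$\|u-v\|=\max_t\Big|\int_0^t(u-v)\,ds\Big|.$$
It is convex and compact. Denote by $x_u$ the trajectory and by $\Phi_u$ the transition matrix of the variational equation $\dot{\bar x}=f_x\bar x$. The endpoint map $E(u)=x_u(T)$ is differentiable in $L^\infty$, with
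$$
E'(u)v=\int_0^T\Phi_u(T,t)e_n\,b(t,x_u(t))\,v(t)\,dt .
$$
By integration by parts and Gronwall's inequality, $x_u$ and $\Phi_u$ are Lipschitz functions of $u\in\mathcal U$ in the uniform norm. They depend continuously on the system, uniformly in $u$. In particular, $u\mapsto E'(u)(v-u)$ is Lipschitz for each $v\in\mathcal U$.

### 2.2. Minimum principle

With $H=\psi f$, where $\psi$ is a row vector, the adjoint equation is
$$
\dot\psi_i=-\psi_{i-1}-\psi_n g_{x_i},\qquad i=1,\dots,n,\qquad \psi_0:=0. \tag{2.2}
$$
An *extremal* is a pair $(u,\psi)$ in which $\psi\ne0$ solves (2.2) along $x_u$ and $u=-\operatorname{sign}\psi_n$ almost everywhere. We impose no sign condition on $H$.

A zero $\tau$ of $\psi_n$ has *multiplicity* $m$ if exactly the last $m$ consecutive components of $\psi(\tau)$ vanish, so that $\psi_{n-m}(\tau)\ne0$. Thus $m\le n-1$. Whatever the control, integration of (2.2) gives
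$$
\psi_n(t)=\kappa\,(t-\tau)^m\big(1+O(t-\tau)\big),\qquad \kappa=(-1)^m\psi_{n-m}(\tau)/m!. \tag{2.3}
$$
Hence there are finitely many zeros, and $\psi(\tau)$ determines the sign of $\psi_n$ just after $\tau$. Consequently, each $\psi(0)\ne0$ determines one extremal on $[0,T]$, and every extremal on a shorter interval $[0,T']$ extends to $[0,T]$.

The convex set $\mathcal A(u)=E'(u)(\mathcal U-u)$ has nonempty interior by (2.3). A nonzero adjoint solution $\psi$ makes $(u,\psi)$ an extremal exactly when $\psi(T)$ is nonnegative on $\mathcal A(u)$. Thus $u$ is an extremal control if and only if $0\notin\operatorname{int}\mathcal A(u)$.

**Lemma 2.1.** *Let $d\in\operatorname{int}\mathcal A(u)$, and let $N$ be a neighborhood of $u$. For each small $\varepsilon>0$ there is a neighborhood of $E(u)+\varepsilon d$ that is contained in $\tilde E(N)$ for every continuous map $\tilde E$ uniformly close enough to $E$.*

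*Proof.* Choose $v_0,\dots,v_n\in\mathcal U$ so that $d$ is interior to the simplex with vertices $E'(u)(v_i-u)$. On the convex hull of the $v_i$, the maps $v\mapsto\big(E(u+\varepsilon(v-u))-E(u)\big)/\varepsilon$ converge uniformly to the affine map $E'(u)(v-u)$. Now apply Brouwer's theorem. ∎

### 2.3. Global sufficiency and collisions

**Definition 2.2.** The minimum principle is *globally sufficient* on $[0,T]$ if, for every extremal control $u$, no other $v\in\mathcal U$ satisfies $E(v)=E(u)$. It is *stably sufficient* on $[0,T]$ if this holds for all systems sufficiently close to $\mathcal S$.

A *collision* at time $T'$ is a pair of extremals $(u,\psi)$, $(v,\eta)$ on $[0,T']$ with $u\ne v$, $x_u(T')=x_v(T')$, and $\psi(T')=-\eta(T')$.

**Proposition 2.3.** *Let the minimum principle be globally sufficient on $[0,T]$. Then it is globally sufficient on $[0,T']$ for every $T'\le T$, and no collision occurs up to time $T$.*

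*Suppose in addition that the system is autonomous and that $x^0$ or $x^1$ is an equilibrium for a control value in $(-1,1)$. Then every extremal from $x^0$ to $x^1$ of duration at most $T$ is the unique global solution of the time-optimal problem.*

*Proof.* If an extremal on $[0,T']$ shares its endpoint with another control, extend the extremal to $[0,T]$ and continue the other control in the same way. This contradicts global sufficiency.

For the last assertion, a faster control could be prolonged to the same duration by a rest at the equilibrium. The result is not bang-bang, so it would be a second control with the same endpoint. ∎

An assumption on the ends is needed even for linear systems, since a point may leave the reachable set and enter it again.

## 3. Critical subspace, quadratic form, and main theorems

### 3.1. Critical subspace

Fix an extremal on $[0,T]$. Let $t_1<\dots<t_s$ be all zeros of $\psi_n$ in the closed interval, whether or not the control switches there. Let $m_k$ and $\kappa_k$ be as in (2.3), and put $r_k=\lfloor m_k/2\rfloor$. The components of $[0,T]\setminus\{t_1,\dots,t_s\}$ are called *arcs*. Put
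$$V_r=\operatorname{span}\{e_{n-r+1},\dots,e_n\},\qquad V_0=\{0\}.$$

Denote by $\mathcal Z$ the finite-dimensional space of functions $\bar x$ such that
$$
\dot{\bar x}=f_x\bar x\ \text{ on the arcs},\qquad \bar x(0-)=0,\qquad [\bar x]^k:=\bar x(t_k+)-\bar x(t_k-)\in V_{\lceil m_k/2\rceil}. \tag{3.1}
$$
Jumps at $0$ and $T$ are allowed when these points are zeros. The *critical subspace* is
$$\mathcal K=\{\bar x\in\mathcal Z:\bar x(T+)=0\}.$$
If $T$ is a zero of multiplicity $m$, we also put
$$\mathcal K_T=\{\bar x\in\mathcal Z:\ \bar x(T+)=\bar x(T-)\in V_m\}.$$

### 3.2. Quadratic form

For $\bar x\in\mathcal Z$ define
$$
\Omega(\bar x)=\Gamma(\bar x)+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt, \tag{3.2}
$$
where
$$
\Gamma(\bar x)=\sum_{m_k\ \mathrm{odd}}d_k\big([\bar x_{n-r_k}]^k\big)^2,\qquad d_k=\frac{(r_k!)^2|\kappa_k|}{2b(t_k)} . \tag{3.3}
$$
Here $b(t)=b(t,x_u(t))$. Note that $H_{xx}=\psi_ng_{xx}$.

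**Condition $\mathcal B^*$.** The form $\Omega$ is positive on $\mathcal K\setminus\{0\}$.

**Condition $\mathcal C$.** Condition $\mathcal B^*$ holds and, if $\psi_n(T)=0$, the form $\Omega$ is positive on $\mathcal K_T\setminus\{0\}$.

**Theorem 3.1.** *Under the assumptions of section 2.1, the following are equivalent.*

(a) *The minimum principle is stably sufficient on $[0,T]$.*

(b) *Every extremal on $[0,T]$ satisfies Condition $\mathcal B^*$, and no collision occurs up to time $T$.*

(c) *Every extremal on $[0,T]$ satisfies Condition $\mathcal B^*$, and the minimum principle is globally sufficient on $[0,T]$.*

**Theorem 3.2.** *Under the same assumptions, suppose that every extremal on $[0,T]$ satisfies Condition $\mathcal C$. Then the minimum principle is stably sufficient on $[0,T]$.*

*Remarks.*

1. Suppose that all zeros are simple and interior, and write $[\bar x]^k=[\dot x]^k\xi_k$. The terms of $\Gamma$ become the terms $D^k(H)\xi_k^2$ of [11], and $[H_x]^k=0$. Thus $\mathcal K$ and $\Omega$ are the subspace (3.13) and the form (3.14) of that paper.
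2. The $Q$-transformation of [11] remains available. If a symmetric matrix $Q$ solves $\dot Q+f_x^*Q+Qf_x+H_{xx}=0$ on the arcs, then on $\mathcal K$ the integral in (3.2) equals $\sum_k[\langle Q\bar x,\bar x\rangle]^k$. Here and below, an asterisk on a matrix or vector denotes transposition.
3. Both theorems require a test on the whole family of extremals, which is parametrized by the sphere $|\psi(0)|=1$. We do not claim that Condition $\mathcal C$ is necessary.

## 4. Clusters of zeros

### 4.1. Factorization of the switching function

Let $\tau$ be a zero of $\psi_n$, with $m$ and $\kappa$ as in (2.3). Put $I_h=[\tau-h,\tau+h]\cap[0,T]$. In this section $h$ is small, and the index $\nu$ is large depending on $h$. Constants depend on neither. The sign $\approx$ means equality up to a factor $1+O(h)$.

**Lemma 4.1.** *Let $\psi^\nu\to\psi$ uniformly, where the $\psi^\nu$ solve equations of the form (2.2) with uniformly bounded coefficients. Then $\psi_n^\nu\approx\kappa p^\nu$ on $I_h$, where $p^\nu$ is a real monic polynomial of degree $m$ and $p^\nu\to(t-\tau)^m$.*

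*Proof.* The column with entries $\varphi_j=(-1)^j\psi^\nu_{n-j}$, $0\le j<n$, solves $\dot\varphi=M\varphi$. The matrix $M$ has ones on the superdiagonal and zeros above it.

The fundamental matrix normalized at $\tau$ is $I+O(h)$. It therefore factors as $LU$, with $L$ lower triangular and $U$ unit upper triangular, both Lipschitz and equal to $I+O(h)$. In the identity
$$\dot UU^{-1}=L^{-1}ML-L^{-1}\dot L,$$
the left side is strictly upper triangular and the right side vanishes above the superdiagonal. So only the superdiagonal is nonzero, and its entries are $\approx1$. Hence $\chi=U\varphi(\tau)$ satisfies
$$\dot\chi_j\approx\chi_{j+1},\qquad \chi_0\approx\psi_n^\nu,\qquad \chi_m\approx m!\,\kappa .$$

It remains to prove the following by induction on $m$. *If Lipschitz functions satisfy $\dot F_j=w_jF_{j+1}$ for $j<m$, with $w_j\approx1$ and $F_m=1$, then $m!F_0\approx p$ for a real monic polynomial $p$ of degree $m$.*

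The case $m=0$ is trivial. For $m\ge1$, let $t_*$ minimize $|F_0|$ on $I_h$. Put $R_0=1$ and
$$
R_{j+1}(t)=\int_{t_*}^tR_jw_j\,ds,\qquad G_j(t)=\frac{m}{(j+1)R_{j+1}(t)}\int_{t_*}^tR_jw_jF_{j+1}\,ds\qquad(j<m).
$$
Then $R_j\approx(t-t_*)^j/j!$, the $G_j$ are continuous at $t_*$, and $G_{m-1}=1$. Differentiation and an integration by parts give, for $j\le m-2$,
$$
\dot G_j=\frac{j+2}{j+1}\,\frac{w_jR_jR_{j+2}}{R_{j+1}^2}\,G_{j+1}\approx G_{j+1}.
$$
By induction, $(m-1)!\,G_0\approx q$ with $q$ monic of degree $m-1$. Since $F_0-F_0(t_*)=R_1G_0/m$, we get
$$m!\,\big(F_0-F_0(t_*)\big)\approx(t-t_*)q.$$
By the choice of $t_*$, the numbers $F_0(t_*)$ and $F_0(t)-F_0(t_*)$ never have opposite signs. Hence $p=m!F_0(t_*)+(t-t_*)q$ has the required property.

Finally, the $p^\nu$ are bounded on $I_h$. Each of their limits is monic of degree $m$ and is $O(|t-\tau|^m)$, so it equals $(t-\tau)^m$. ∎

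We split $p=p^\nu$ into two halves. List its real roots in increasing order, with repetitions. Let $A_0$ and $B_0$ be the monic polynomials with the even-numbered and the odd-numbered roots, respectively. Let $Z$ be the monic polynomial with the roots of $p$ in the open upper half-plane. Put
$$
A=A_0Z,\qquad B=B_0\overline Z .
$$
Then $p=AB$, $\deg A=\lfloor m/2\rfloor$, and $\deg B=\lceil m/2\rceil$. At a real root of $p$ of multiplicity $\mu$, both halves vanish to order at least $\lfloor\mu/2\rfloor$.

On the real axis, $|A|^2/|p|=|A_0/B_0|$ and $|B|^2/|p|=|B_0/A_0|$. Let $\gamma(A)$ and $\gamma(B)$ be the sums of the absolute values of the residues of $A_0/B_0$ and $B_0/A_0$. After cancellation, the zeros and poles of these fractions are simple and interlace. So the residues of each have one sign, and their sum is the coefficient of $1/t$ at infinity. As all roots tend to $\tau$,
$$
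\gamma(A)\to\delta,\qquad\gamma(B)\to0,\qquad\text{where }\delta=1\text{ for odd }m\text{ and }\delta=0\text{ for even }m. \tag{4.1}
$$

### 4.2. Test functions

**Lemma 4.2.** *Let $t\in\mathbb R$ and $0\le i<n$. Let $P$ be a monic complex polynomial of degree less than $n$, with $P(t)\ne0$ and all roots within distance $1$ of $t$. There are real polynomials $G_\pm$ of degree less than $n$ such that*
$$
G_-(s)-G_+(s)=|P(t)|\frac{(t-s)^i}{i!},\qquad |G_\pm(s)|\le C|P(s)|\ \text{ for }\ 0\le\pm(s-t)\le1 .
$$
*The constant $C$ and the coefficients of $G_\pm$ in powers of $s-t$ are bounded in terms of $n$. If all roots are real and greater than $t$, one can take $G_+=0$.*

*Proof.* Replace each root $\zeta$ by whichever of $\operatorname{Re}\zeta\pm|\operatorname{Im}\zeta|$ is farther from $t$. This does not decrease $|P(t)|$, and it increases $|P|$ on the real axis by at most a constant factor. So we may assume that all roots are real.

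Put $\phi_\zeta(s)=(t-\zeta)/(s-\zeta)$. For $\zeta<t<\zeta'$,
$$
\phi_\zeta\phi_{\zeta'}=\frac{\zeta'-t}{\zeta'-\zeta}\,\phi_\zeta+\frac{t-\zeta}{\zeta'-\zeta}\,\phi_{\zeta'} .
$$
Repeated use of this identity writes $P(t)/P(s)=\prod\phi_\zeta$ as a convex combination of subproducts, each involving roots on one side of $t$ only. Let $R_+$ collect the terms with roots to the right of $t$ (including an empty product), and let $R_-$ collect the others. Then $0\le R_+\le1$ for $s\le t$, and $0\le R_-\le1$ for $s\ge t$.

Up to a common sign, the polynomials
$$G_-=PR_+\,\frac{(t-s)^i}{i!},\qquad G_+=-PR_-\,\frac{(t-s)^i}{i!}$$
have all the required properties except possibly the degree bound. Divide $G_+$ by $P$, and subtract $P$ times the quotient from both. The quotient has bounded coefficients, so the other properties are preserved. ∎

### 4.3. A compactness lemma

Fix an extremal $(u,\psi)$ of $\mathcal S$. We treat two kinds of sequences together.

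**(I)** Controls $v^\nu\ne u$ tend to $u$. We put $\psi^\nu=\psi$, $H^\nu_{xx}=H_{xx}$, and
$$z^\nu=x_{v^\nu}-x_u,\qquad W^\nu=b(t,x_{v^\nu})(v^\nu-u),\qquad \rho_\nu=2\int_0^T\psi_nW^\nu\,dt .$$
Here $\psi_nW^\nu\ge0$, $\rho_\nu>0$, $\rho_\nu\to0$, and $z^\nu\to0$ uniformly.

**(II)** Extremals $(u^\nu,\psi^\nu)$ of systems $\mathcal S^\nu\to\mathcal S$ tend to $(u,\psi)$, and $z^\nu$ is a nonzero element of the corresponding space $\mathcal Z^\nu$. We put $W^\nu=0$ and $\rho_\nu=\Gamma^\nu(z^\nu)$.

In both cases, apart from jumps,
$$
\dot z_i^\nu=z_{i+1}^\nu\ \ (i<n),\qquad \dot z_n^\nu=\alpha^\nu z^\nu+W^\nu, \tag{4.2}
$$
where the rows $\alpha^\nu$ are uniformly bounded and tend to $g_x$ almost everywhere. Choose one point $t_j'$ in each arc of $(u,\psi)$ and put
$$
\varepsilon_\nu=\sqrt{\rho_\nu}+\sum_j|z^\nu(t_j')|+|z^\nu(T+)| . \tag{4.3}
$$

**Lemma 4.3.** *For large $\nu$ we have $\varepsilon_\nu>0$ and*
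$$|\psi_n^\nu|\,|z^\nu|^2\le C\varepsilon_\nu^2\quad\text{on }[0,T]. \tag{4.4}$$
*Along a subsequence, $z^\nu/\varepsilon_\nu$ converges on the arcs and at $T+$ to some $\bar x\in\mathcal Z$, and $\rho_\nu/\varepsilon_\nu^2\to\rho$. Moreover,*
$$
(\bar x,\rho)\ne(0,0),\qquad \rho\ge\Gamma(\bar x),\qquad \frac1{\varepsilon_\nu^2}\int_0^T\langle H^\nu_{xx}z^\nu,z^\nu\rangle\,dt\to\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt. \tag{4.5}
$$

*If, in case (I), $T$ is a zero of multiplicity $m$, the last term in (4.3) may be omitted. Then $\bar x$ is taken without a jump at $T$, and convergence at $T$ holds for the first $n-m$ components.*

*Proof.* We drop the index $\nu$ from $z$, $W$, $\alpha$, and $\varepsilon$.

*Step 1: the arcs.* On a compact subinterval of an arc, $z$ has no jumps for large $\nu$. Also $W=0$ in case (II), and $\int|W|=O(\rho_\nu)=o(\varepsilon)$ there in case (I). By Gronwall's inequality, $|z|\le C\varepsilon$ on the subinterval for large $\nu$, with $C$ independent of the subinterval.

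*Step 2: the forcing near a zero.* Let $\tau$ be a zero of multiplicity $m$, put $r=\lfloor m/2\rfloor$, and let $P$ be one of the halves $A,B$ of $p^\nu$. For a polynomial $G$ of degree less than $n$ put
$$\{G,z\}=\sum_{i=0}^{n-1}(-1)^iG^{(i)}z_{n-i}.$$
By (4.2), its derivative between jumps is $G(\alpha z+W)$. Define
$$\Lambda(G)=\int_{I_h}GW\,dt+\sum\{G,[z]\},$$
where the sum runs over the jumps of $z$ in $I_h$. We also allow $G$ to consist of two polynomial pieces, separated at a point where $\psi_n^\nu\ne0$. We claim that
$$
|\Lambda(G)|^2\le C\rho_\nu\ \text{ if }|G|\le|P|\text{ on }I_h,\qquad |\Lambda(A)|^2\le\Big(\frac{2b(\tau)}{|\kappa|}\,\delta+O(h)\Big)\rho_\nu . \tag{4.6}
$$

In case (I), $P=(t-\tau)^l$ with $2l+1\ge m$, and $|W|\le W_{\max}=2b(\tau)+O(h)$. On each side of $\tau$,
$$
\Big(\int|t-\tau|^l|W|\,dt\Big)^2\le\frac{2W_{\max}}{l+1}\int|t-\tau|^{2l+1}|W|\,dt .
$$
Indeed, for a given left side, the right side is least when $|W|=W_{\max}$ on an interval adjacent to $\tau$ and $W=0$ elsewhere, and then equality holds.

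This proves the first estimate. It also proves the second for even $m$, since then $2l+1>m$. For odd $m$, the two sides together give
$$|\Lambda(A)|^2\le2W_{\max}\int_{I_h}|t-\tau|^m|W|\,dt.$$
For $r\ge1$ this follows from $4/(r+1)\le2$, and for $r=0$ the two contributions have opposite signs. The last integral is at most $(1+O(h))\rho_\nu/(2|\kappa|)$.

In case (II), $G$ vanishes to order at least $\lfloor\mu/2\rfloor$ at a zero of $\psi_n^\nu$ of multiplicity $\mu$. By (3.1), a zero with even $\mu$ contributes nothing to $\Lambda(G)$. A zero $s$ with $\mu=2l+1$ contributes $\pm G^{(l)}(s)[z_{n-l}]$. If $d$ is its coefficient in (3.3), Lemma 4.1 gives
$$
\frac{|G^{(l)}(s)|^2}{d}\le\frac{2b(\tau)}{|\kappa|}\,(1+O(h))\,\lim_{t\to s}\frac{|t-s|\,|P(t)|^2}{|p^\nu(t)|}.
$$
These limits sum to at most $\gamma(P)$. The Cauchy–Schwarz inequality and (4.1) now give (4.6).

*Step 3: the weighted bound.* Let $t\in I_h$ with $\psi_n^\nu(t)\ne0$. Let $G$ equal $G_-$ to the left of $t$ and $G_+$ to the right, as in Lemma 4.2. Then
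$$|P(t)|\,z_{n-i}(t)=\{G_-,z\}(t)-\{G_+,z\}(t).$$
Integrate from the two ends of $I_h$ to $t$. The outer values of $z$ at these ends are $O(\varepsilon)$, by Step 1, by $z(0-)=0$, or by (4.3). Therefore
$$
|P(t)|\,|z_{n-i}(t)|\le C\varepsilon+|\Lambda(G)|+\int_{I_h}|G\alpha z|\,ds\le C\varepsilon+Ch\sup_{I_h}|P||z| .
$$
For small $h$ this yields
$$|A|\,|z|\le C\varepsilon,\qquad |B|\,|z|\le C\varepsilon\qquad\text{on }I_h. \tag{4.7}$$
Multiplying these bounds for one fixed $h$ and using Step 1 gives (4.4). In case (II) it follows that $\varepsilon=0$ would force $z=0$. Thus $\varepsilon>0$.

*Step 4: the limit.* By Step 1, a subsequence of $z/\varepsilon$ converges on the arcs to a solution $\bar x$ of the variational equation. We may assume that $z(T+)/\varepsilon$ and $\rho_\nu/\varepsilon^2$ converge as well. The normalization (4.3) gives $(\bar x,\rho)\ne(0,0)$. The integrals in (4.5) converge by (4.4) and dominated convergence.

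To find the jump at $\tau$, take $G=A\,(t-\tau)^i$ with $r+i<n$. The increment of $\{G,z\}$ across $I_h$ is $\Lambda(G)+O(h\varepsilon)$ by (4.7). Also $A\to(t-\tau)^r$. Divide by $\varepsilon$, let $\nu\to\infty$, and then let $h\to0$. By (4.6),
$$
[\bar x_{n-r-i}]=0\quad(i\ge1),\qquad \big(r!\,[\bar x_{n-r}]\big)^2\le\frac{2b(\tau)}{|\kappa|}\,\delta\,\rho^{\tau}.
$$
Here $\rho^\tau$ is the subsequential limit of the part of $\rho_\nu/\varepsilon^2$ that comes from a fixed neighborhood of $\tau$; the proof of (4.6) uses only this part. Taking disjoint neighborhoods, we obtain $\bar x\in\mathcal Z$ and $\Gamma(\bar x)\le\sum_\tau\rho^\tau\le\rho$.

*Step 5: the last assertion.* For $\tau=T$ in case (I), all roots of $P$ lie to the right of $t$. So $G_+=0$, and Step 3 does not involve $z(T)$. The argument of Step 4 with $G=(t-T)^l$, $m\le l<n$, shows that $z_{n-l}(T)/\varepsilon\to\bar x_{n-l}(T-)$. ∎

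### 4.4. Local consequences

For $K\ge0$, call an extremal *$K$-positive* if $\Omega(\bar x)+2K|\bar x(T+)|^2>0$ on $\mathcal Z\setminus\{0\}$. Since $\mathcal Z$ is finite-dimensional, Condition $\mathcal B^*$ implies $K$-positivity for some $K$.

**Proposition 4.4.** *Let $(u,\psi)$ be an extremal.*

(a) *If it is $K$-positive, then $u$ is a strict local minimizer on $\mathcal U$ of*
$$J(v)=\psi(T)E(v)+K|E(v)-E(u)|^2 .$$

(b) *If it is $K$-positive, then so are all nearby extremals of nearby systems.*

(c) *Suppose that it satisfies Condition $\mathcal C$, and let $\psi_j(T)$ be the last nonzero component of $\psi(T)$. Then $u$ is a strict local minimizer of $\psi_j(T)E_j$ among the controls with the same values of $E_1,\dots,E_{j-1}$.*

*Proof.* In case (I) we have
$$
\frac d{dt}(\psi z)=\psi_nW+\psi_nR(x_u,z),\qquad R(x,z):=g(t,x+z,u)-g(t,x,u)-g_x(t,x,u)z . \tag{4.8}
$$
By Lemma 4.3, along a subsequence,
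$$
\frac{2\psi(T)z^\nu(T)}{\varepsilon_\nu^2}\to\rho+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt\ \ge\ \Omega(\bar x). \tag{4.9}
$$

If (a) fails, there is a sequence of kind (I) with $J(v^\nu)\le J(u)$. If (b) fails, there is a sequence of kind (II) with $\Omega^\nu(z^\nu)+2K|z^\nu(T+)|^2\le0$. Either way,
$$\rho+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt+2K|\bar x(T+)|^2\le0 .$$
Then $K$-positivity gives $\bar x=0$, and hence $\rho=0$. This contradicts (4.5).

For $j=n$, assertion (c) follows from (a), because $\psi_n(T)\zeta+K\zeta^2\le0$ whenever $\zeta$ is small and $\psi_n(T)\zeta\le0$.

For $j<n$, take a sequence violating (c) and use the last part of Lemma 4.3. Now $\psi(T)z^\nu(T)=\psi_j(T)z_j^\nu(T)\le0$, and (4.9) shows that this quantity is $O(\varepsilon_\nu^2)$. Hence $\bar x\in\mathcal K_T$, and the limit in (4.9) is nonpositive. Again $\bar x=0$ and $\rho=0$, a contradiction. ∎

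## 5. From local to global optimality

### 5.1. A descent lemma

Write $E_{\le l}=(E_1,\dots,E_l)$ for $0\le l\le n$.

**Lemma 5.1.** *Let $F=E_{\le l}$, and let $J$ be a smooth function of $E$. Let $X$ be a connected component of a set $\{u\in\mathcal U:F(u)=y,\ J(u)\le c\}$. Assume that $0$ is interior to $F'(u)(\mathcal U-u)$ for all $u\in X$.*

*Call $u\in X$ stationary if $J'(u)(v-u)\ge0$ for all $v\in\mathcal U$ with $F'(u)(v-u)=0$. Suppose that every stationary point is a strict local minimizer of $J$ on $X$. Then there is exactly one stationary point, and it is the unique minimizer of $J$ on $X$. Every nonempty sublevel set of $J$ in $X$ is contractible.*

*Proof.* Let $u_0\in X$ be nonstationary. Choose $v_0$ with $F'(u_0)(v_0-u_0)=0$ and $J'(u_0)(v_0-u_0)<0$. Choose $v_1,\dots,v_{l+1}$ such that the vectors $F'(u_0)(v_i-u_0)$ span a simplex with $0$ in its interior.

Give $v_0$ a fixed weight close to $1$, and solve a linear system for the other weights. For $u$ near $u_0$, this yields a convex combination $v(u)$ of the $v_i$ with Lipschitz coefficients such that
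$$F'(u)(v(u)-u)=0,\qquad J'(u)(v(u)-u)<0 .$$

Cover the nonstationary points by countably many such neighborhoods. Add the fields $v(u)-u$, multiplied by Lipschitz cutoff functions and rapidly decreasing positive constants. We obtain a Lipschitz field $Y$ on $\mathcal U$ with $u+Y(u)\in\mathcal U$ and $F'Y=0$. It vanishes at stationary points and satisfies $J'Y<0$ at the other points of $X$, and $J'Y\le0$ everywhere.

This field generates a continuous semiflow on $\mathcal U$. Along an orbit, the equation has the form $u'=-\beta(s)u+w(s)$, where $\beta$ is a continuous scalar function and $w$ is continuous in $L^\infty$. So orbits are $C^1$ in $L^\infty$, and the chain rule applies. Thus $X$ is invariant, and $J$ strictly decreases off the set $S$ of stationary points.

The limit set of an orbit in $X$ is connected and invariant, and $J$ is constant on it. So it lies in $S$. It is a single point, because points of $S$ are strict local minimizers.

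Each point of $S$ has arbitrarily small invariant neighborhoods in $X$: intersect a small ball with a sublevel set that misses its boundary. Therefore the semiflow extends continuously to $[0,\infty]\times X$, and at time $\infty$ it retracts $X$ onto $S$.

It follows that $S$ is compact and connected. A maximizer of $J$ on $S$ is also a strict local minimizer, so it is isolated in $S$. Hence $S$ is one point, and the semiflow contracts each nonempty sublevel set to it. ∎

### 5.2. Sufficiency of Condition $\mathcal C$

**Proposition 5.2.** *If every extremal satisfies Condition $\mathcal C$, then the minimum principle is globally sufficient.*

*Proof.* The *level* of an extremal is the index of the last nonzero component of $\psi(T)$. We prove the following by induction on $j$.

*Every nonempty fiber of $E_{\le j}$ is connected. A fiber containing the control of an extremal of level at most $j$ is a single point.*

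For $j=0$ this says that $\mathcal U$ is connected. For $j=n$ it gives the proposition.

Assume the statement for $j-1$, and let $X$ be a fiber of $F=E_{\le j-1}$. We may suppose that $X$ is not a point. Then it contains no extremal of level less than $j$, so $0$ is interior to $F'(u)(\mathcal U-u)$ for all $u\in X$.

By separation of convex sets, the stationary points of $\pm E_j$ on $X$ are exactly the controls of extremals of level $j$ with $\pm\psi_j(T)>0$. They are strict local minimizers by Proposition 4.4(c). By Lemma 5.1, each is the unique minimizer of $\pm E_j$ on $X$. So its fiber under $E_{\le j}$ is a point.

Any nonempty fiber of $E_{\le j}$ in $X$ has the form $X^-\cap X^+$, where $X^\pm=\{u\in X:\pm(E_j(u)-c)\ge0\}$. By Lemma 5.1, the sets $X^-$, $X^+$, and $X=X^-\cup X^+$ are contractible. We finish with the classical unicoherence argument.

Suppose that $X^-\cap X^+$ splits into two nonempty closed parts. Choose a continuous $\theta:X\to[0,1]$ equal to $0$ on one part and $1$ on the other. The functions $e^{\pm i\pi\theta}$ on $X^\pm$ define a continuous map from $X$ to the circle. Since $X$ is contractible, this map has a continuous argument, which equals $\pm\pi\theta+c_\pm$ on $X^\pm$. The first part gives $c_-=c_+$, and the second gives $c_-=c_++2\pi$. This is impossible. ∎

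### 5.3. Stability

**Proposition 5.3.** *In Theorem 3.1, (c) implies (a).*

*Proof.* Otherwise there are systems $\mathcal S^\nu\to\mathcal S$, extremals $(u^\nu,\psi^\nu)$ with $|\psi^\nu(T)|=1$, and controls $v^\nu\ne u^\nu$ with $E^\nu(v^\nu)=E^\nu(u^\nu)$. Along a subsequence, $(u^\nu,\psi^\nu)$ tends to an extremal $(u,\psi)$ of $\mathcal S$. By compactness and global sufficiency, $v^\nu\to u$ as well.

Choose $K$ so that $(u,\psi)$ is $K$-positive. The functions
$$J^\nu(v)=\psi^\nu(T)E^\nu(v)+K|E^\nu(v)-E^\nu(u^\nu)|^2$$
converge uniformly to the function $J$ of Proposition 4.4(a).

A stationary point $w$ of $J^\nu$ near $u$ is an extremal control of $\mathcal S^\nu$ with terminal multiplier
$$\eta=\psi^\nu(T)+2K\big(E^\nu(w)-E^\nu(u^\nu)\big)^*,$$
which is near $\psi(T)$. Moreover, $J^\nu$ differs from $\eta E^\nu+K|E^\nu-E^\nu(w)|^2$ by a constant. By Proposition 4.4(a) and (b), there is a closed ball $N$ about $u$ in which, for large $\nu$, every stationary point of $J^\nu$ is a strict local minimizer.

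Shrink $N$ so that $J>J(u)$ on $N\setminus\{u\}$. Choose $c$ and a smaller closed ball $N'$ about $u$ such that $J<c$ on $N'$ and $J>c$ on the boundary of $N$. The same inequalities hold for $J^\nu$ when $\nu$ is large.

The component $X$ of $\{J^\nu\le c\}$ containing $N'$ therefore lies in $N$. By Lemma 5.1 with $l=0$, the stationary point $u^\nu$ is the unique minimizer of $J^\nu$ on $X$. But $v^\nu\in X$ gives the same value. ∎

Propositions 5.2 and 5.3 prove Theorem 3.2.

### 5.4. The first loss of sufficiency

**Proposition 5.4.** *In Theorem 3.1, (b) implies (c).*

*Proof.* We first show that global sufficiency holds for small horizons $T'$. Subtract from $x$ the solution of $\dot x_i=x_{i+1}$, $\dot x_n=0$, $x(0)=x^0$. Divide time by $T'$ and the $i$th coordinate by $(T')^{n-i+1}$. As $T'\to0$, the resulting systems on $[0,1]$ tend to one with constant $a$ and $b$.

For this limit system, (4.8) with $R=0$ gives global sufficiency. The functions $\psi_n$ are the polynomials of degree less than $n$, so $\sum m_k<n$. For $\bar x\in\mathcal K$ we have $\sum_k\{G,[\bar x]^k\}=0$ for every such polynomial $G$. Hermite interpolation then gives $\mathcal K=\{0\}$. So Proposition 5.3 applies.

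Let $T^*>0$ be the supremum of the horizons $T'\le T$ with global sufficiency. It holds for all $T'<T^*$ by Proposition 2.3. Condition $\mathcal B^*$ holds on $[0,T^*]$, because extremals extend to $[0,T]$ and elements of $\mathcal K$ extend by zero.

If global sufficiency holds at $T^*$, Proposition 5.3 forces $T^*=T$, and we are done. Suppose that it fails there. We work on $[0,T^*]$ and regard the horizons $T'\uparrow T^*$ as perturbations, with endpoint maps $\tilde E$.

There are an extremal control $u$ and a control $v\ne u$ with $E(u)=E(v)=:y$. The rescaled restrictions $\tilde u$ of $u$ are extremal, and $\tilde u\to u$. The control $v$ must also be extremal. Otherwise, Lemma 2.1 with $d=0$ would give a control near $v$ with endpoint $\tilde E(\tilde u)$.

By Proposition 4.4(a), both $u$ and $v$ are isolated in $E^{-1}(y)$. Choose disjoint closed balls $N_u,N_v$ about them and an open ball $O$ about $y$ such that, for $T'$ near $T^*$, the images under $\tilde E$ of the boundaries of $N_u$ and $N_v$ miss $O$. Consider
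$$\tilde E(N_u)\cap\tilde E(N_v)\cap O .$$
This set is closed in $O$. It is also open: two different controls with a common endpoint are both nonextremal, so Lemma 2.1 applies to each. It does not contain $\tilde E(\tilde u)\in O$. Hence it is empty.

By Lemma 2.1, the interiors of $\mathcal A(u)$ and $\mathcal A(v)$ are therefore disjoint. Both sets contain $0$. So some $\eta\ne0$ is nonnegative on $\mathcal A(u)$ and nonpositive on $\mathcal A(v)$. The terminal multipliers $\eta$ and $-\eta$ give a collision at $T^*$, contrary to (b). ∎

## 6. Necessity of Condition $\mathcal B^*$

### 6.1. Gluing by a small perturbation

Let $\Delta$ be a compact interval inside an arc of an extremal $(u,\psi)$, with trajectory $x$. The control is constant on $\Delta$. Consider sequences of solutions $x^\pm$ and $x^\pm+z^\pm$ of the state equation on $\Delta$ with this control, and adjoint solutions $\psi^\pm$ along $x^\pm$. Assume that $(x^\pm,\psi^\pm)\to(x,\psi)$.

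**Lemma 6.1.** *Assume either that $z^\pm=0$, or that there are numbers $\varepsilon\to0$ such that*

- *$z^\pm/\varepsilon\to\bar x$, where $\bar x$ has no zero on $\Delta$ and $\psi\bar x=0$;*
- *$\psi^\pm z^\pm=O(\varepsilon^2)$ and $\psi^+z^+-\psi^-z^-=o(\varepsilon^2)$ at the midpoint of $\Delta$.*

*Then there are smooth functions $\varphi(t,x)\to0$ in $C^\infty$, supported in time inside $\Delta$, with the following property. The system with $a+\varphi$ in place of $a$ has trajectories $\hat x$ and $\hat x+\hat z$, and an adjoint solution $\hat\psi\to\psi$ along $\hat x$. These agree with the minus data near the left end of $\Delta$ and with the plus data near the right end.*

*Proof.* All the assumed convergences hold in $C^\infty(\Delta)$ by the differential equations. Let $\chi$ be smooth, equal to $0$ near the left end and $1$ near the right end. Put
$$\hat x_1=(1-\chi)x_1^-+\chi x_1^+,\qquad \hat z_1=(1-\chi)z_1^-+\chi z_1^+,$$
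and obtain the other components by differentiation. Put
$$
\tilde\psi=(1-\chi)\psi^-+\chi\psi^+,\qquad \Theta=(1-\chi)\psi^-z^-+\chi\psi^+z^+,\qquad \hat\psi=\tilde\psi+\frac{\Theta-\tilde\psi\hat z}{|\hat z|^2}\,\hat z^* .
$$
Then $\hat x\to x$, $\hat z/\varepsilon\to\bar x$, $\hat\psi\to\psi$, and $\hat\psi\hat z=\Theta$. We take
$$
\varphi(t,\xi)=\varphi_0(t)+\alpha(t)(\xi-\hat x)+\beta(t)\frac{\langle\hat z,\xi-\hat x\rangle^2}{|\hat z|^2},
$$
where
$$\varphi_0=\dot{\hat x}_n-g(t,\hat x,u),\qquad \alpha=-\big(\dot{\hat\psi}+\hat\psi f_x(t,\hat x,u)\big)/\hat\psi_n .$$
These choices make $\hat x$ a trajectory and $\hat\psi$ an adjoint solution. Both $\varphi_0$ and $\alpha$ tend to zero.

The curve $\hat x+\hat z$ is a trajectory exactly when
$$\dot\Theta=\hat\psi_n\big(R(\hat x,\hat z)+\beta|\hat z|^2\big),$$
with $R$ from (4.8). This equation defines $\beta$. By (4.8) and the midpoint assumption, both $\dot\Theta/\varepsilon^2$ and $\hat\psi_nR(\hat x,\hat z)/\varepsilon^2$ tend to $\frac12\langle H_{xx}\bar x,\bar x\rangle$ in $C^\infty$. Hence $\beta\to0$.

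All three coefficients vanish near the ends of $\Delta$. If $z^\pm=0$, take $\hat\psi=\tilde\psi$ and omit the quadratic term. ∎

### 6.2. Construction of a nonoptimal extremal

**Proposition 6.2.** *Suppose that some extremal violates Condition $\mathcal B^*$. Then there are arbitrarily $C^\infty$-small perturbations of $a$, in general time-dependent, for which the endpoint of an extremal is also reached by a control that is not bang-bang. That endpoint can also be reached before time $T$.*

*Proof.* Let $\bar x\in\mathcal K\setminus\{0\}$ satisfy $\Omega(\bar x)\le0$. On each arc, $\bar x$ vanishes identically or nowhere. The form $\Omega$ is additive when $\bar x$ is split at arcs on which it vanishes. So we may assume that $\bar x\ne0$ exactly on the arcs between two zeros $t_{k_1}<t_{k_2}$. We have $\psi\bar x=0$, since $\psi(t_k)$ annihilates the jumps.

Choose a compact interval $\Delta_k$ inside each arc $(t_k,t_{k+1})$, and likewise inside the first and last arcs. For $k_1\le k\le k_2$, we construct solutions on an interval that contains $t_k$ and the chosen intervals on either side.

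*Step 1: splitting the zeros.* Write $m=m_k$ and $q=\lceil m/2\rceil$. For $1\le l\le m$ put $\tau_l=l$, or $\tau_l=l-m-1$ if $t_k=T$. Let $p(\tau)=\prod(\tau-\tau_l)=AB$, split as in section 4.1. For small $h$ put
$$s_l=t_k+h\tau_l,\qquad u^k(t)=-\operatorname{sign}\Big(\kappa_k\prod_l(t-s_l)\Big).$$
Let $x^k$ be the trajectory of $u^k$ with $x^k(t_k)=x(t_k)$, and let $\Phi$ be its transition matrix.

For $s-t_k=O(h)$, component $n-i$ of $\Phi(t_k,s)e_n$ is $(1+O(h))(t_k-s)^i/i!$. After scaling by powers of $h$, the next two linear problems therefore converge to nonsingular Vandermonde systems.

First, keep the first $n-m$ components of $\psi(t_k)$, and choose the last $m$ so that the adjoint solution $\psi^k$ satisfies $\psi_n^k(s_l)=0$ for all $l$. Then
$$\psi^k\to\psi,\qquad h^{-m}\psi_n^k(t_k+h\tau)\to\kappa_kp(\tau),\qquad h^{1-m}\dot\psi_n^k(s_l)\to\kappa_kp'(\tau_l).$$
By Lemma 4.1, $\psi_n^k$ has no other zeros. Hence $u^k=-\operatorname{sign}\psi_n^k$.

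Second, choose numbers $c_l$ for odd $l$ so that the last $q$ components of $\sum c_l\Phi(t_k,s_l)e_n$ equal those of $[\bar x]^k$. Then the other components are $O(h)$, and
$$h^{q-1}c_l\to(-1)^{q-1}\frac{(q-1)!\,[\bar x_{n-q+1}]^k}{B'(\tau_l)}.$$
The cost of the jumps $c_le_n$ at the simple zeros $s_l$ is
$$\Gamma^k=\sum_{l\text{ odd}}\frac{|\dot\psi_n^k(s_l)|}{2b(s_l)}\,c_l^2 ,$$
where $b$ is evaluated along $x^k$. For even $m$ it is $O(h)$. For odd $m$ it tends to $d_k([\bar x_{n-r_k}]^k)^2$, because $\sum_{l\text{ odd}}|A(\tau_l)/B'(\tau_l)|=1$. Thus $\Gamma_h:=\sum_k\Gamma^k$ is positive and tends to $\Gamma(\bar x)$.

Let $\bar x^k$ solve the variational equation along $x^k$ with these jumps. It is to vanish to the left of the $s_l$ if $k=k_1$, and to their right if $k=k_2$. For the other $k$, its value at the midpoint of $\Delta_{k-1}$ is the orthogonal projection of $\bar x$ onto $\ker\psi^k$.

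Then $\psi^k\bar x^k=0$, and $\bar x^k\to\bar x$ away from $t_k$. Between $s_1$ and $s_m$ we have $|\psi_n^k||\bar x^k|^2=O(h^{m+2-2q})$, and elsewhere $\bar x^k$ is bounded. Use the $k$th solutions between consecutive midpoints, and let $\mathcal I_h$ be the sum of the integrals of $\langle H_{xx}\bar x^k,\bar x^k\rangle$. It follows that
$$\mathcal I_h\to\mathcal I:=\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt\le-\Gamma(\bar x).$$

*Step 2: a second control.* Put
$$\lambda=\frac{\Gamma_h}{\max(\Gamma_h,-\mathcal I)+h}\in(0,1).$$
Then $\Gamma_h/\lambda+\mathcal I_h\to0$.

Next to each $s_l$ with $c_l\ne0$, on the side where $u^k=-\operatorname{sign}c_l$, add $2\lambda\operatorname{sign}c_l$ to $u^k$ on an interval of length $\varepsilon|c_l|/(2\lambda b(s_l))$. The new control is admissible and takes values in $(-1,1)$ on these intervals.

Let $x^k+z^k$ be its trajectory, normalized as follows. We require $z^{k_1}=0$ on the left and $z^{k_2}=0$ on the right. For $k_1<k<k_2$, we successively prescribe $z^k=\varepsilon\bar x^k+O(\varepsilon^2)$ at the midpoint of $\Delta_{k-1}$. The correction is chosen so that $\psi^kz^k=\psi^{k-1}z^{k-1}$ there.

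For fixed $h$ and $\varepsilon\to0$, the functions $z^k/\varepsilon$ tend boundedly to $\bar x^k$ away from the $s_l$. The term $\psi_nW$ in (4.8) has integral $\varepsilon^2\Gamma^k/(2\lambda)+o(\varepsilon^2)$. Hence, at the midpoint of $\Delta_{k_2-1}$,
$$
\frac2{\varepsilon^2}\big(\psi^{k_2-1}z^{k_2-1}-\psi^{k_2}z^{k_2}\big)\to\frac{\Gamma_h}{\lambda}+\mathcal I_h .
$$
The limits of $\psi^kz^k/\varepsilon^2$ at the midpoints are bounded uniformly in $h$.

*Step 3: gluing.* Let $h\to0$, with $\varepsilon=\varepsilon(h)$ tending to zero sufficiently fast. Lemma 6.1 applies on each $\Delta_k$ with $k_1\le k<k_2$. On the arcs just before $t_{k_1}$ and just after $t_{k_2}$, when present, apply it with $z^\pm=0$ to join the original extremal.

We obtain an extremal of the perturbed system and a control that is not bang-bang, with the same initial and final points. The second control is not extremal. By Lemma 2.1, applied to slightly shorter horizons, the final point is also reached earlier. ∎

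*Proof of Theorem 3.1.* Proposition 6.2 gives (a)⇒(c), and Proposition 2.3 gives (c)⇒(b). Propositions 5.4 and 5.3 give (b)⇒(c)⇒(a). ∎

## 7. Applications

### 7.1. Perturbations of linear systems

Let $\dot x=Lx+be_nu$, where $L$ is a constant companion matrix and $b>0$ is constant. Every controllable single-input linear system has this form in suitable coordinates.

For a row vector $\eta\ne0$, let $t_k$ be the zeros in $[0,T]$ of $\sigma(t)=\eta e^{-Lt}e_n$, with multiplicities $m_k$. We call $L$ *resonant on $[0,T]$* if, for some $\eta\ne0$, the vectors
$$
e^{-Lt_k}L^ie_n,\qquad 0\le i<\lfloor m_k/2\rfloor,\quad k=1,\dots,s, \tag{7.1}
$$
are linearly dependent. Only multiple zeros contribute to this list.

**Theorem 7.1.** *Consider the above linear system, with perturbations in the class (2.1).*

(a) *The minimum principle is stably sufficient on $[0,T]$ if and only if $L$ is not resonant on $[0,T]$.*

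(b) *The companion matrices that are resonant on some interval form a set of measure zero.*

(c) *For $n=2$ there is no resonance. For $n=3$, resonance on $[0,T]$ occurs exactly when the eigenvalues are $\lambda,\lambda\pm i\omega$ with $\omega>0$ and $T\ge2\pi/\omega$.*

*Proof.* (a) Global sufficiency follows from (4.8) with $R=0$. Since $\Omega=\Gamma$, Condition $\mathcal B^*$ fails exactly when some nonzero element of $\mathcal K$ has all its jumps in the spaces $V_{r_k}$. As $V_r$ is spanned by $e_n,\dots,L^{r-1}e_n$, this means that the vectors (7.1) are dependent. Apply Theorem 3.1.

(b) We may assume that $-L$ has simple eigenvalues $\lambda_1,\dots,\lambda_n$. Suppose that $L$ is resonant, and retain only the multiple zeros $t_k$. Write $\sigma=\sum_{j\in N}p_je^{\lambda_jt}$ with all $p_j\ne0$.

Dependence of (7.1) gives real numbers $c_{ki}$, not all zero, such that
$$F(\lambda;t,c)=\sum_k\sum_{i<r_k}c_{ki}\lambda^ie^{\lambda t_k}$$
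vanishes at every $\lambda_j$. The $\lambda$-derivatives of $F$ have the same form. Replacing $F$ by one of them, we may assume that $F(\lambda_j)=0$ for all $j\in N$ and $F_\lambda(\lambda_j)\ne0$ for some $j\in N$.

Fix the discrete data: the number of real eigenvalues, the set $N$, and the list of the $r_k$. There are countably many choices. The equations $F(\lambda_j;t,c)=0$, $j\in N$, define a real analytic set in the variables $(\lambda,t,c)$. This set is a countable union of analytic manifolds [4].

Differentiate these equations along the manifold through our point, multiply by $p_j$, and add. The coefficients of $dc_{ki}$ and $dt_k$ are combinations of the numbers $\sigma^{(i)}(t_k)$ with $i\le r_k\le m_k-1$. They all vanish. What remains is the nontrivial relation
$$\sum_{j\in N}p_jF_\lambda(\lambda_j)\,d\lambda_j=0 .$$
Thus every resonant spectrum is a critical value of the projection of one of these manifolds onto the space of spectra. Sard's theorem proves (b).

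(c) For $n=2$ all zeros are simple. For $n=3$, resonance requires at least two double zeros. This is impossible for a real spectrum, where $\sigma$ has at most two zeros counted with multiplicity.

For eigenvalues $\lambda,\mu\pm i\omega$ we have
$$e^{\lambda t}\sigma(t)=c_1+c_2e^{(\lambda-\mu)t}\cos(\omega t+c_3).$$
If $\lambda\ne\mu$ and $c_2\ne0$, the critical values of this function are distinct. So two double zeros require $\lambda=\mu$, and their distance is then a multiple of $2\pi/\omega$. Conversely, in that case take $\sigma=e^{-\lambda t}(1-\cos\omega t)$ and note that $e^{-2\pi L/\omega}$ is a scalar matrix. ∎

For example, consider $\dddot y+\dot y=u$. If $T<2\pi$, every sufficiently small perturbation in controller form preserves global sufficiency. If $T\ge2\pi$, arbitrarily small smooth perturbations have extremals whose endpoints can be reached sooner.

**Corollary 7.2.** *Let (2.1) be autonomous with $a(0)=0$, and replace the control bound by $|u|\le c$. Suppose that the linearization at $0$ is not resonant on $[0,T]$. For all sufficiently small $c$, every extremal of duration at most $T$ that starts or ends at $0$ is the unique time-optimal control between its ends.*

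*Proof.* After the substitution $x=c\xi$, $u=cv$, the system tends to its linearization as $c\to0$. Apply Theorem 7.1 and Proposition 2.3. For extremals ending at $0$, reverse time. Up to sign changes of the coordinates and the control, this preserves the form (2.1), extremality, and nonresonance. ∎

### 7.2. Van der Pol and Rayleigh oscillators

Theorem 3.2 can also give results that are uniform in the horizon. The two oscillators of [11] are
$$\ddot y=-y+\dot y(1-y^2)+u,\qquad \ddot y=-y+\dot y(1.4-0.14\dot y^2)+4u .$$
Both have an unstable focus at the origin.

**Proposition 7.3.** *Let (2.1) be autonomous with $n=2$ and $a(0)=0$. Suppose that the linearization has eigenvalues $\gamma\pm i\omega$ with $\gamma,\omega>0$. There is $c_0>0$ such that, for every control bound $|u|\le c$ with $0<c<c_0$, each extremal ending at the origin is the unique time-optimal control from its initial point, whatever its duration.*

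*Proof.* Reverse time and scale as in Corollary 7.2. In a suitable Euclidean norm, the linear flow is $e^{-\gamma t}$ times a rotation. For small $c$, all trajectories from $0$ therefore stay in a fixed ball. Along them $|H_{xx}|\le Cc|\psi|$, and for $t\ge s$,
$$|\Phi(t,s)|\le Ce^{-5\gamma(t-s)/6},\qquad |\psi(t)|\le Ce^{7\gamma(t-s)/6}|\psi(s)| .$$
The constants do not depend on $T$ or on the extremal.

The zeros $t_k$ are simple and uniformly separated, and $d_k$ is comparable to $|\psi(t_k)|$. For $\bar x\in\mathcal Z$ with jumps $\xi_ke_2$, we obtain
$$|\psi(t)|^{1/2}|\bar x(t)|\le C\sum_{t_k\le t}e^{-\gamma(t-t_k)/4}\,d_k^{1/2}|\xi_k| .$$
The Cauchy–Schwarz inequality gives $\int_0^T|\psi||\bar x|^2dt\le C\,\Gamma(\bar x)$. Hence $\Omega\ge(1-Cc)\Gamma$, and Condition $\mathcal C$ holds on every horizon when $c$ is small. Apply Theorem 3.2 and Proposition 2.3. ∎

We have not estimated $c_0$, so the proposition makes no claim about the numerical examples in [11], where $c=1$.

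## 8. Conclusion

For smooth single-input systems in controller form on a finite horizon, stable global sufficiency of the minimum principle can fail in exactly two ways. Either the form (3.2) is not positive on the critical subspace of some extremal, or two extremals collide. Positivity on the additional subspaces $\mathcal K_T$ excludes collisions. For autonomous problems with one end at an equilibrium for an interior control value, finite-dimensional second order tests on the family of extremals thus prove global time optimality.

The controller form is used essentially in section 4. It gives the zeros of the switching function finite multiplicity, and it makes $H_{xx}$ vanish with that function. Systems with several inputs or with singular arcs are not covered.
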